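# Replicator Dynamics with Few Incentives: One Gain Equilibrates Almost Every Game, and Controllability of Random Games Begins at Half the Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner can often attach incentives to only a few of the actions available to a population. We study what such a planner can achieve for a single population with $n$ actions under the replicator equation. For almost every payoff matrix, we prove that a nonnegative gain on any one entry, switched off after a finite time, steers every interior initial state to a Nash equilibrium. This equilibrium may be unstable, and it cannot in general be prescribed. The result persists when a smooth nonlinear payoff is added. For generic matrix games with exact measurements, a gain on a diagonal entry needs to observe only the share of the subsidized action, with no prior knowledge of the payoffs or of $n$. Steering to arbitrary states is much more demanding. For independent payoff entries with a common symmetric density, and subsidies or taxes on a fixed set of actions, global controllability has a sharp threshold at $n/2$ controlled actions. The steering results rest on one principle: in a generic game, the population can be led through an entire connected component of the equilibria of the incentivized game.

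## I. Introduction

The replicator equation is a basic model of how behavior spreads in a large population [1], [2]. With two actions its trajectories converge, and the control problem is to choose their limit. With more actions they may cycle indefinitely, and every Nash equilibrium (NE) may be unstable. Bringing the population to any equilibrium at all then becomes a control problem.

Zino, Ye, Rizzo, and Calafiore [3], [4] showed that very little authority is needed for two actions. A scalar gain on one entry of the payoff matrix, adapted to the observed share of one action, selects an equilibrium with limited information on the game. In that setting, however, the state is also a scalar. Their work leaves open whether one gain is enough because of the structure of evolutionary dynamics or only because the state is one-dimensional.

Existing approaches to larger games fall into three groups. The first allows payments on many actions or action profiles [5]–[8]. The second stabilizes an equilibrium locally, by single-input pole placement [9] or by filtering the payoffs, which has known limitations [10]. The third uses geometric control, and gives Lie-algebraic conditions for replicator systems [11] and accessibility criteria for ecological networks [12]. Recently, Zhang, Du, and Dong [13] characterized when a player can steer a single learner. For interacting learners, their sufficient conditions require either a control that stops all motion or periodic dynamics. To our knowledge, no global steering theorem is available for a general game with a single incentive.

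In this paper, we show that one gain on one entry leads the population to a NE in almost every game, for any number of actions (Theorem 2). For generic matrix games and a diagonal entry, exact observation of one share replaces all knowledge of the game (Theorem 3). We then determine how many actions must be controlled to move freely between interior states. For random matrix games with independent, symmetrically distributed entries and incentives of either sign, the answer is $n/2+O(\sqrt{n\log n})$ (Theorem 4). These are results on what can be achieved, and we give no bounds on time or total expenditure.

The common tool is Theorem 1, which turns a path of equilibria into a controlled trajectory. It builds on known ideas. The equilibria obtained by varying a bonus on one action form the Lemke–Howson path [14], [15]; see [16] for a related description of ecological steady states. Moving along unstable steady states by feedback underlies quasi-static control [17] and control-based continuation [18]. Two obstacles arise here. The linearization can lose controllability along the path. Moreover, the path runs on the boundary of the simplex, so actions must be revived from arbitrarily small shares.

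## II. Model and Preliminaries

We write $\Delta$ for the probability simplex in $\mathbb R^n$, $n\ge2$, and $\Delta^\circ$ for its relative interior. The set of states with support exactly $S$ is $\Delta_S$. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $D^+$ is the upper right derivative in time.

### A. Population game

The state $x\in\Delta$ lists the shares of the actions. Their rewards are
$$r(x)=F(x)+Ax,$$
where $A\in\mathbb R^{n\times n}$ is the payoff matrix and $F:\mathbb R^n\to\mathbb R^n$ is a fixed $C^\infty$ map. A *matrix game* has $F=0$. A state is a NE if every action in its support has maximal reward. "Almost every" refers to Lebesgue measure on $A$.

### B. Evolutionary dynamics

The planner controls a set $\mathcal C$ of $m$ actions, $1\le m\le n-1$, by adding $u_c$ to the reward of each $c\in\mathcal C$. Setting $u_i=0$ for $i\notin\mathcal C$, we have
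$$\dot x_i=x_i\big(r_i(x)+u_i-x^\top(r(x)+u)\big).\tag{1}$$
Each $\Delta_S$ is invariant. Where a reference action $\ell$ has positive share, the coordinates $y_i=x_i/x_\ell$, $i\ne\ell$, give
$$\dot y_i=y_i\gamma_i,\qquad \gamma_i:=r_i+u_i-r_\ell-u_\ell.\tag{2}$$
These equations extend smoothly to slightly negative $y_i$.

For $S\ni\ell$, let $d=|S|-1$ and $\xi=(y_i)_{i\in S\setminus\{\ell\}}$. For $T$ disjoint from $S$, let
$$Z_{S,T}=\{(x,u)\in\Delta_S\times\mathbb R^m:\ \gamma_i=0\text{ for all }i\in S\cup T\}.$$
At a point of $Z_{S,\emptyset}$, let $(J,B)$ be the linearization in $(\xi,u)$ of the dynamics on $\Delta_S$. For $d=0$ we regard it as controllable and observable. The Jacobian of the full system (2) is block triangular, with blocks $J$ and $\operatorname{diag}(\gamma_i)_{i\notin S}$.

We call the game *generic* if the following conditions hold for all $S\supseteq\mathcal C$ and all $T$ disjoint from $S$.

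- **(G1)** On $Z_{S,T}$, the differentials in $(\xi,u)$ of the functions $\gamma_i$, $i\in(S\cup T)\setminus\{\ell\}$, are linearly independent.
- **(G2)** On $Z_{S,\emptyset}$, the pair $(J,B)$ has no uncontrollable eigenvalue on the imaginary axis. It is controllable except at countably many points, none of which lies in a set $Z_{S,\{j\}}$. If $\mathcal C=\{c\}$, the linearization is also observable from $x_c$ except at countably many points.
- **(G3)** For $u=0$, every rest point of (1) is hyperbolic.
- **(G4)** Each column of $A$ has distinct entries.

**Lemma 1.** *For every $F$ and $\mathcal C$, the game is generic for almost every $A$.*

*Proof.* Fix $S$ and use $\log\xi$ as coordinates. Up to similarity, $J$ and $B$ are then the derivatives of $(\gamma_i)_{i\in S\setminus\{\ell\}}$, and we use this to define them on all of $\Delta_S\times\mathbb R^m$. Since $x\notin\mathbf 1^\perp$, the vector $Ax$ and the restriction of $A$ to $\mathbf 1^\perp$ can be prescribed independently. Hence
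$$(A,x,u)\mapsto\big(x,u,(\gamma_i)_{i\ne\ell},J\big)$$
is a submersion. Parametric transversality gives (G1).

Consider a semialgebraic condition of codimension $\kappa$ on $(x,u,\gamma,J)$. Its preimage is a finite union of manifolds of dimension at most $n^2+d+m-\kappa$. Project it onto $A$ and apply Sard's theorem. For almost every $A$, the condition holds at countably many $(x,u)$ if $\kappa\ge d+m$, and at none if $\kappa>d+m$. Membership in $Z_{S,\emptyset}$ contributes $d$ to the codimension.

The matrix $B$ is constant. If $S=\mathcal C$, it has rank $d$ and the pair is controllable. If $S\supsetneq\mathcal C$, it has rank $m$. The pair is then uncontrollable exactly when $J^\top$ has an invariant subspace of dimension $\nu\in\{1,2\}$ inside $\ker B^\top$. Such subspaces depend on $\nu(d-m-\nu)$ parameters, and invariance imposes $\nu(d-\nu)$ independent linear conditions on $J$. Thus uncontrollability has codimension at least $m$.

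An uncontrollable eigenvalue on the imaginary axis adds one condition, namely zero trace on such a subspace. An equation $\gamma_j=0$ with $j\notin S$ also adds one. For $d\ge1$ the differential of $x_c$ on $\Delta_S$ is nonzero, so unobservability is a nontrivial polynomial condition on $(x,J)$. This proves (G2).

For (G3), freeze $u=0$ and repeat the count for every nonempty $S$, noting that nonhyperbolicity has positive codimension. Condition (G4) is immediate. ∎

We use two standard facts.

- **(F1)** Suppose a system in $\mathbb R^d$ has a controllable linearization at an equilibrium. Then there are inputs on $[0,1]$, depending smoothly on $\lambda\in\mathbb R^d$ and equal to the equilibrium input at $\lambda=0$, such that the state reached from the equilibrium is a diffeomorphic function of $\lambda$ near $0$ [19].
- **(F2)** The local stable and unstable manifolds of a hyperbolic rest point are transverse discs. They vary continuously, in the $C^1$ topology, with the vector field [20].

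## III. Problem Formalization

The input set $\mathcal U$ is either $(0,\infty)^m$, for subsidies, or $\mathbb R^m$, for subsidies and taxes. An input is *admissible* if it is bounded, piecewise continuous, and takes values in $\mathcal U$. We also allow the planner to switch it off.

The actuation in [3] is a special case. Adding a gain $g(t)$ to the entry $A_{cj}$ gives (1) with $\mathcal C=\{c\}$ and $u=gx_j$. Conversely, along an interior trajectory and over a finite time, every admissible subsidy is produced by the bounded gain $g=u/x_j$.

**Problem 1.** Using one nonnegative gain on one entry, steer every $x(0)\in\Delta^\circ$ to a NE of the original game, with a gain that vanishes.

**Problem 2.** Determine how many actions must be controlled for (1) to be *globally controllable*, meaning that every state of $\Delta^\circ$ can be steered to every other in finite time.

Two examples show the limits of any general answer.

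**Example 1** (Exceptional games exist). Actions 1, 2, 3 play rock–paper–scissors with payoff $1$ for a win, $-2$ for a loss, and $0$ for a tie. They earn $0$ against action 4, which always earns $-3$. The only NE is uniform on the first three actions. Let $\mathcal C=\{4\}$ and $w_i=x_i/(1-x_4)$. For every input,
$$\tfrac{d}{dt}\log(w_1w_2w_3)=(1-x_4)\big(3(w_1w_2+w_2w_3+w_3w_1)-1\big)\le0.$$
Hence the NE cannot be approached unless $w(0)$ is uniform.

**Example 2** (The equilibrium cannot always be prescribed). Let $0<\epsilon<1/n$, and let each $A_{ij}$ be within $\epsilon/4$ of $\delta_{ij}-\epsilon i$. Every vertex is a strict NE of this matrix game. If $i<j$ are both uncontrolled, then $\frac{d}{dt}\log(x_i/x_j)\ge x_i-x_j+\epsilon/2$. Thus $x_i(0)\ge x_j(0)$ forces $x_j\to0$ under every input. On this set of games, which has nonempty interior, being able to select every NE requires $n-1$ controlled actions.

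## IV. Main Results

### A. Steering along the equilibrium set

Define
$$\mathcal E=\{(x,u)\in\Delta\times\mathcal U:\ x\text{ is a NE of }r+u,\ x_c>0\text{ for all }c\in\mathcal C\}.$$
Let $R=\max_{i,\,x\in\Delta}r_i(x)$. Let $p_0\in\mathcal E$ have $x$ uniform on $\mathcal C$ and $u_c=R+2-r_c(x)$. The *principal component* $\mathcal E_0$ is the connected component of $\mathcal E$ containing $p_0$.

A *tie* at $p=(x_p,u_p)\in\mathcal E$ is an unused action with maximal total reward. We call $p$ *regular* if it has no ties and $(J,B)$ is controllable. At a regular point, choose $K$ so that $J+BK$ is Hurwitz. Since unused actions have $\gamma_i<0$, the feedback
$$u=u_p+K(\xi-\xi_p)\tag{3}$$
makes $x_p$ locally exponentially stable in the whole simplex. Let $\mathcal B_p$ be an open neighborhood of $x_p$ in $\Delta$ from which (3) is admissible and gives convergence.

We call $p$ *attainable* if every interior state can be steered into every neighborhood of $x_p$ by an admissible input. The attainable points form a closed subset of $\mathcal E$.

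**Theorem 1.** *In a generic game, every point of $\mathcal E_0$ is attainable, and regular points are dense in $\mathcal E_0$. For each regular $p\in\mathcal E_0$ and each $x(0)\in\Delta^\circ$, some admissible input, eventually of the form (3), makes $(x(t),u(t))$ converge exponentially to $p$.*

We first show that attainability spreads locally. The next lemma passes through points where controllability fails, by switching from an unstable manifold to a stable one.

**Lemma 2.** *In a generic game, let $v\in\mathcal E$ have no ties. If $p,q\in\mathcal E$ are regular and close enough to $v$, and $p$ is attainable, then so is $q$.*

*Proof.* Points of $\mathcal E$ near $v$ have the same support $S$. By (G2) and pole placement, there is a $K$ for which $J+BK$ is hyperbolic at $v$. For $p$ near $v$, let $f_p$ be the vector field on $\Delta_S$ produced by the feedback $u_p+K(\xi-\xi_p)$. It has the hyperbolic rest point $\xi_p$, and it tends to $f_v$ in $C^1$ as $p\to v$.

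By (F2), for $p,q$ near $v$ the local unstable manifold of $f_p$ meets the local stable manifold of $f_q$ at a point $z$. We take these manifolds small enough that both feedbacks are admissible on them.

Starting at $x_p$, use (F1) to reach a point on the backward $f_p$-orbit of $z$. Follow $f_p$ to $z$, and then follow $f_q$ until the state enters $\mathcal B_q$. This defines an admissible input on a finite interval. By continuous dependence, the same function of time steers a neighborhood of $x_p$ in $\Delta$ into $\mathcal B_q$. ∎

The second lemma handles a change of support. It holds however small the share of the entering action is.

**Lemma 3.** *In a generic game, let $v\in\mathcal E$ have exactly one tie. There are neighborhoods $\mathcal N$ of $v$ in $\mathcal E$ and $\mathcal B$ of $x_v$ in $\Delta$ such that, for each $q\in\mathcal N$, an admissible feedback makes every trajectory starting in $\mathcal B\cap\Delta^\circ$ converge to $x_q$.*

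*Proof.* Let $S$ be the support and $j$ the tie. Split $y=(\xi,\eta,\zeta)$, where $\eta=y_j$ and $\zeta$ collects the other unused actions. Write $\dot\xi=f(\xi,\eta,\zeta,u)$. All derivatives below are taken at $v$.

By (G2), there is a $K$ with $H=J+BK$ Hurwitz. By (G1), the derivative of $(f,\gamma_j)$ in $(\xi,u)$ is onto. Hence there are vectors $\alpha,\beta$ with
$$J\alpha+B\beta+\partial_\eta f=0,\qquad \partial_\xi\gamma_j\,\alpha+\partial_u\gamma_j\,\beta+\partial_\eta\gamma_j=-1.\tag{4}$$

A point $q\in\mathcal E$ near $v$ has $\zeta_q=0$, $f(q)=0$, and $\gamma_j(q)=-\sigma$, where $\sigma\ge0$ and $\sigma\eta_q=0$. Set
$$\theta=\eta-\eta_q,\qquad \chi=\xi-\xi_q-\alpha\theta,\qquad u=u_q+\beta\theta+K\chi.$$
By (4) and the mean value theorem,
$$f=H\chi+O(|\zeta|)+o(|\chi|+|\theta|),\qquad \gamma_j=-\sigma-\theta+O(|\chi|+|\zeta|)+o(|\theta|),$$
uniformly as $q\to v$ and $(\chi,\theta,\zeta)\to0$. Now $\dot\chi=f-\alpha\eta\gamma_j$. Since $\eta\sigma=\theta\sigma$ and both $\eta$ and $\sigma$ are small, $\eta\gamma_j=o(|\chi|+|\theta|+|\zeta|)$.

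Measure $\chi$ in a Euclidean norm that is strictly contracted by $H$. There are constants $0<\mu\le1\le L$ such that, for any $\epsilon>0$, in small enough neighborhoods,
$$D^+|\chi|\le-\mu|\chi|+\epsilon|\theta|+L|\zeta|,\qquad D^+|\zeta|\le-2\mu|\zeta|,$$
$$|\gamma_j+\sigma+\theta|\le\epsilon|\theta|+L(|\chi|+|\zeta|).$$
Take $\epsilon=\mu/(8L)$ and $\omega=|\chi|+(L/\mu)|\zeta|$. Then
$$D^+\omega\le-\mu\omega+\epsilon|\theta|,\qquad |\gamma_j+\sigma+\theta|\le\epsilon|\theta|+L\omega.\tag{5}$$

Let $V=\max\{|\theta|,4L\omega\}$. If $|\theta|\le4L\omega$, then $D^+\omega\le-\mu\omega/2$. If $|\theta|\ge4L\omega$, then $D^+|\theta|\le-\eta|\theta|/2$, because $\dot\theta=\eta\gamma_j$ and $\sigma>0$ implies $\theta=\eta\geq0$. Therefore
$$D^+V\le-\tfrac12\min\{\eta,\mu\}\,V.\tag{6}$$
Choose $\delta>0$ and $\mathcal N$ so that the estimates hold and the feedback is admissible when $q\in\mathcal N$ and $V\le\delta$. Shrink $\mathcal N$ and choose $\mathcal B$ so that $V<\delta$ on $\mathcal B$ for all $q\in\mathcal N$. By (6), the estimates then hold for all time.

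If $\int_0^\infty\eta\,dt=\infty$, then (6) gives $V\to0$. Otherwise $\eta\to0$, since $\dot\eta$ is bounded. In that case $\theta\to-\eta_q$, and (5) gives $\limsup\omega\le\eta_q/(8L)$. If $\eta_q=0$, this is the desired convergence. If $\eta_q>0$, then $\sigma=0$, and (5) gives $\liminf\gamma_j\ge3\eta_q/4>0$. Since $\eta(t)>0$ and $\dot\eta=\eta\gamma_j$, this contradicts $\eta\to0$. ∎

*Proof of Theorem 1.* The proof has three steps.

*i) The point $p_0$ is attainable.* Apply $u_c=R+2-r_c(x)+1/m-x_c$, which is positive. Each controlled action then earns more than $R+1$, so all other shares tend to zero. The quantity $\rho=\log(\max_{\mathcal C}x_c/\min_{\mathcal C}x_c)$ satisfies $\dot\rho=-(\max_{\mathcal C}x_c)(1-e^{-\rho})$, so it tends to zero. Hence $x\to x_{p_0}$. The point $p_0$ is regular, because it has no ties and its support is $\mathcal C$.

*ii) The set $\mathcal E$ is a manifold.* Let $v$ have support $S$ and set of ties $T$. Near $v$, the set $\mathcal E$ is described by $y_i=0$ for $i\notin S\cup T$, by $\gamma_i=0$ for $i\in S$, and by
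$$(y_j,\gamma_j)\in\Lambda:=\{(a,b):a\ge0,\ b\le0,\ ab=0\},\qquad j\in T.$$
By (G1), the functions $\gamma_{S\setminus\{\ell\}},\gamma_T,y_T$ are part of a coordinate system on the space of $(\xi,y_T,u)$. Thus $\mathcal E$ is locally homeomorphic to $\Lambda^{|T|}\times\mathbb R^{m-|T|}\cong\mathbb R^m$, with ties corresponding to coordinate hyperplanes.

Points without ties are therefore open and dense, and by (G2) regular points are dense. Points with two or more ties form, in each chart, a finite union of subspaces of codimension two. Removing them from the connected manifold $\mathcal E_0$ leaves a connected dense set $\mathcal E_0'$.

*iii) Attainability spreads.* By Lemmas 2 and 3, each point of $\mathcal E_0'$ has a neighborhood in which either all regular points are attainable or none is. By density, these alternatives define disjoint open subsets of $\mathcal E_0'$. The first contains $p_0$, so it is all of $\mathcal E_0'$. Taking closures, every point of $\mathcal E_0$ is attainable. For regular $p$, steer into $\mathcal B_p$ and apply (3). ∎

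### B. One controlled action

Let $\mathcal C=\{c\}$ and $\mathcal U=(0,\infty)$. Then $\mathcal E_0$ is a curve along which every used action other than $c$ is a best response in the original game. For matrix games, this is the symmetric Lemke–Howson path with missing label $c$. We solve Problem 1 by leading the population to its end.

**Theorem 2.** *Fix $F$ and an entry $(c,j)$. For every generic game, and hence for almost every $A$, the curve $\mathcal E_0$ ends at a NE $x^*$ of the original game, and the following hold for every $x(0)\in\Delta^\circ$.*

1. *There is a bounded nonnegative gain on $A_{cj}$, equal to zero after a finite time, under which $x(t)\to x^*$ exponentially.*
2. *For every $\epsilon>0$, an admissible subsidy makes $x(t)$ converge to a state within $\epsilon$ of $x^*$, with limiting expenditure rate $ux_c<\epsilon$. This state is locally exponentially stable under the final feedback (3).*

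*In particular, if a generic game has a unique NE, any one entry suffices to reach it.*

*Proof. i) The endpoint.* For large $u$, action $c$ is strictly dominant, so that part of $\mathcal E$ is the ray $\{(e_c,u)\}$, which lies in $\mathcal E_0$. Thus $\mathcal E_0$ is a connected noncompact one-dimensional manifold without boundary, and it is homeomorphic to $\mathbb R$. One end is the ray, and the other end is bounded.

The limit set of the bounded end is nonempty and connected. It is disjoint from $\mathcal E$, since $\mathcal E_0$ is closed in $\mathcal E$. At any of its points $(x^*,u^*)$, the state $x^*$ is a NE of the subsidized game, $c$ is a best response, and $u^*x_c^*=0$. Removing a subsidy from an unused action preserves a NE. Hence $x^*$ is a NE of the original game, and
$$u^*=\max_i r_i(x^*)-r_c(x^*).$$
By (G3) there are finitely many such pairs, so the limit set is a single point. Also by (G3), all unused actions are strictly inferior at $x^*$ in the original game. Therefore exactly one of $u^*$ and $x_c^*$ is zero.

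Regular points $p\in\mathcal E_0$ accumulate at $(x^*,u^*)$. Theorem 1 now gives claim 2.

*ii) Meeting the stable manifold.* Let $S^*$ be the support of $x^*$ and choose $\ell\in S^*$. Let $W^s,W^u$ be small local invariant manifolds of $x^*$ for $u=0$, in the coordinates (2). The eigenvalues of the unused actions are negative, so $W^u\subset\Delta_{S^*}$. A regular point $p$ near the endpoint has support $S=S^*\cup\{c\}$. We construct a disc $D_p\subset\Delta_S$ as follows.

If $u^*=0$, then $S=S^*$. The constant input $u_p>0$ is a small perturbation of the uncontrolled dynamics on $\Delta_S$. Let $D_p$ be the local unstable manifold of $x_p$ under this input.

If $x_c^*=0$, apply $u=r_\ell(x)-r_c(x)$. This feedback is positive near $x^*$ and keeps $y_c$ constant. On the slice of $\Delta_S$ where $y_c$ has its value at $p$, the remaining equations are a small perturbation of the uncontrolled dynamics on $\Delta_{S^*}$. Let $D_p$ be the local unstable manifold of $x_p$ in that slice.

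In both cases, (F2) shows that $D_p\to W^u$ in $C^1$ as $p$ tends to the endpoint. Fix a regular $p$ close enough that $D_p$ meets $W^s$ transversally at a point $z$.

*iii) Landing from the interior.* By (F1), an admissible input with some parameter $\lambda_0$ steers $x_p$ to a point on the backward orbit of $z$ in $D_p$. Append, as a fixed function of time, the input that takes this point to $z$. Let $\Phi(x,\lambda)$ be the final state from initial state $x$ with parameter $\lambda$.

The map $\Phi(x_p,\cdot)$ is a local diffeomorphism into $\Delta_S$ at $\lambda_0$. Since $D_p\subset\Delta_S$, it is transverse to $W^s$. By the implicit function theorem, for each $x\in\Delta$ near $x_p$ there is a $\lambda$ near $\lambda_0$ with $\Phi(x,\lambda)\in W^s$.

By Theorem 1, we can steer $x(0)$ to such an $x$. We then land on $W^s$ and set $u=0$. The gain $g=u/x_j$ proves claim 1. ∎

The subsidized action need not be used at $x^*$. For almost every small perturbation of Example 1, the population reaches the unstable mixed NE through subsidies to a strictly dominated action.

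**Remark 1.** If $x^*$ is unstable, claim 1 requires an exact landing, and claim 2 is its robust counterpart. In this case one must also leave the class $\dot g=\phi(x)g$ used in [3]. For those laws, the Jacobian at $(x^*,0)$ is block triangular and retains the unstable eigenvalues, so only a null set of initial conditions converges there; compare [4, Lemma 2].

### C. Unknown games

The input in Theorem 2 depends on the game and the initial state. For matrix games, the response of $x_c$ to one fixed probing signal reveals both. The idea of an input that distinguishes all distinguishable systems is classical [21]. Here it admits a direct proof.

Fix a positive continuous function $\psi$ on $[0,1]$ that is analytic on no subinterval. It may be arbitrarily small. Call two pairs $(A,x(0))$ *equivalent* if they differ by relabeling the uncontrolled actions and adding a constant to each column of $A$. Up to the relabeling, equivalent pairs have the same NE and the same trajectories.

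**Lemma 4.** *Consider two matrix games satisfying (G4), possibly of different sizes, with interior initial states. If the subsidy $u=\psi$ on action $c$ produces the same $x_c$ on $[0,1]$ in both, then the two pairs are equivalent.*

*Proof.* Normalize row $c$ to zero. Write $s=x_c$, $w=(x_i/(1-s))_{i\ne c}$, $a=(A_{ic})_{i\ne c}$, and $Q=(A_{ij})_{i,j\ne c}$. Then
$$\dot w_i=s\,w_i(a_i-a^\top w)+(1-s)\,w_i\big((Qw)_i-w^\top Qw\big),\tag{7}$$
$$\tfrac{d}{dt}\log\tfrac{s}{1-s}=\psi-s\,a^\top w-(1-s)\,w^\top Qw.\tag{8}$$
If $s$ were analytic on an interval, then $w$ would be analytic there by (7), and so would $\psi$ by (8). Hence $s$ is analytic on no interval.

Use primes for the second game. The joint state $z=(w,w')$ solves $\dot z=sX(z)+(1-s)Y(z)$, with polynomial vector fields $X,Y$. Let $\mathcal I$ be the set of polynomials that vanish along $z(t)$ on $[0,1]$. We claim that, for polynomials $P_1,P_2$,
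$$sP_1(z)+(1-s)P_2(z)\equiv0\quad\Longrightarrow\quad P_1,P_2\in\mathcal I.\tag{9}$$
Indeed, on an interval where $P_1(z)\ne P_2(z)$, we would have $s=P_2(z)/(P_2(z)-P_1(z))$. Then $z$ would solve an autonomous analytic equation, making $s$ analytic. So $P_1(z)\equiv P_2(z)$, and both vanish.

By (9), $\mathcal I$ is closed under differentiation along $X$ and along $Y$. Subtracting the two versions of (8) shows that $\mathcal I$ contains $a^\top w-a'^\top w'$ and $w^\top Qw-w'^\top Q'w'$.

The moments $M_h=\sum_i a_i^hw_i$ satisfy $XM_h=M_{h+1}-M_1M_h$. By induction, $M_h-M_h'\in\mathcal I$ for all $h$. Thus the measures $\sum_iw_i(t)\delta_{a_i}$ and $\sum_iw_i'(t)\delta_{a_i'}$ coincide. Their atoms are distinct and have positive weights. Hence the games have the same size and, after relabeling, $a=a'$ and $w(t)=w'(t)$.

Differentiating $w_i-w_i'$ along $Y$ now gives $(Q-Q')w(t)\equiv0$. Let $b$ be a row of $Q-Q'$. Repeated differentiation along $X$ gives $\sum_ib_ia_i^hw_i(t)=0$ for all $h$. The Vandermonde matrix of the $a_i$ is invertible, so $b=0$. ∎

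**Theorem 3.**

1. *There is a single causal controller, measuring only $x_c$ and setting a nonnegative gain on $A_{cc}$, with the following property. If measurements are exact, then for every $n\ge2$, every generic matrix game, and every interior initial state, the gain is bounded and eventually zero, and $x(t)$ converges to a NE.*
2. *Fix $n$, $\epsilon>0$, and a compact set $\mathcal K$ of pairs consisting of a generic matrix game and an interior initial state. There are $\delta>0$ and a controller that subsidizes only action $c$ and measures only $x_c$, with the following property. For every pair in $\mathcal K$ and every piecewise continuous measurement error bounded by $\delta$, eventually $x(t)$ stays within $\epsilon$ of a NE and $ux_c\le\epsilon$.*

*Proof.* For claim 1, apply $u=\psi$ on $[0,1]$. Choose a generic pair consistent with the record. Then apply the subsidy that Theorem 2 provides for its state at time 1. By Lemma 4, the true pair is equivalent to the chosen one, so this subsidy succeeds. The gain $g=u/x_c$ uses only the measurement.

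For claim 2, fix a pair in $\mathcal K$. By (G2), there is a regular point $p\in\mathcal E_0$, arbitrarily close to the endpoint, whose linearization on its face is observable from $x_c$. A linear observer combined with (3) makes $p$ locally exponentially stable. The unused actions do not affect this, since their block is Hurwitz and the Jacobian is triangular.

Form a plan that applies the probe, steers close to $x_p$ in open loop, and then starts this controller with the estimate $\xi_p$. Finite-time trajectories depend continuously on the data, and exponential stability keeps trajectories nearby under small persistent perturbations. By (G3), nearby games have a NE near $x^*$. Thus the plan succeeds on an open neighborhood of the pair, for all sufficiently small errors. It also succeeds on all equivalent pairs.

Cover $\mathcal K$ by finitely many such open sets $O_i$, each closed under equivalence. The response to the probe is a continuous map $\mathcal K\to C[0,1]$. By Lemma 4, the compact images of the sets $\mathcal K\setminus O_i$ have no common point, so their complements cover the compact image of $\mathcal K$. Take $\delta$ small enough for all the plans, with $2\delta$ less than a Lebesgue number of this cover. All pairs in $\mathcal K$ consistent with a noisy record then lie in one $O_i$, and the controller follows that plan. ∎

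### D. Large random games

We turn to Problem 2, with $\mathcal U=\mathbb R^m$. Only reward differences matter, so taxes can be replaced by subsidies together with one common subsidy on all uncontrolled actions. Example 2 shows that $n-1$ controlled actions may be necessary. In a random game, about half as many are needed.

**Theorem 4.** *Let $F=0$, and let the entries of $A$ be independent with a common density that is symmetric about zero. Fix $\mathcal C$ independently of $A$, and let $\mathcal U=\mathbb R^m$.*

1. *If $m\ge n/2$, then with probability at least $1-n\,e^{-(2m-n)^2/(2n)}$ the system is globally controllable. On this event, every interior state can also be made to converge to any prescribed NE by an input that is eventually zero.*
2. *If $m\le(n-1)/2$, then with probability at least $1-e^{-(n-1-2m)^2/(2n)}$ we have $\min_ix_i(t)\to0$ exponentially under every input, and the system is not globally controllable.*

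*In particular, the probability of global controllability tends to one for $m\ge n/2+\sqrt{n\log n}$ and to zero for $m\le n/2-\sqrt{n\log n}$.*

*Proof.* We use the counting theorem of Wendel and Cover [22], [23]. Given $N$ vectors in linear general position in $\mathbb R^k$, the fraction of their $2^N$ sign changes that lie in an open half-space through the origin is
$$\Pr[\operatorname{Bin}(N-1,\tfrac12)\le k-1].\tag{10}$$
By Stiemke's alternative and general position, each remaining sign pattern admits a linear dependence with all coefficients positive.

Number the uncontrolled actions $1,\dots,k$, where $k=n-m$. Let $a_j\in\mathbb R^k$ consist of the first $k$ entries of column $j$. Almost surely, $A$ and $-A$ are generic and all their minors are nonzero.

*Claim 1.* We build a path in $\mathcal E$ that introduces the uncontrolled actions one at a time. For $h=1,\dots,k$, consider the $n-1$ vectors
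$$\mathcal V_h=\{a_j:\ j<h\text{ or }j>k\}\cup\{e_i:\ h<i\le k\}\subset\mathbb R^k.$$
They are in general position. All their sign patterns are equally likely to admit a positive dependence. Indeed, changing the sign of a column preserves the law of $A$. A sign change of $e_i$ is undone by reflecting coordinate $i$, which changes the sign of a row and also preserves the law. By (10) and Hoeffding's inequality, $\mathcal V_h$ has no positive dependence with probability
$$\Pr[\operatorname{Bin}(n-2,\tfrac12)\le k-1]\le e^{-(2m-n)^2/(2n)}.$$
Since $2k\le n$, with the stated probability every $\mathcal V_h$ has a positive dependence, both for $A$ and for $-A$. We work on this event.

Normalizing the dependence of $\mathcal V_h$ gives a state $x^{(h)}$ with support $\{1,\dots,h-1\}\cup\mathcal C$ such that
$$(Ax^{(h)})_i=0\quad(i\le h),\qquad (Ax^{(h)})_i<0\quad(h<i\le k).$$
The family $\mathcal V_k$ positively spans $\mathbb R^k$, so it still has a positive dependence after $a_k$ is added. This gives $x^{(k+1)}\in\Delta^\circ$ with $(Ax^{(k+1)})_i=0$ for all $i\le k$.

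Pair each $x^{(h)}$ with the input $u_c=-(Ax^{(h)})_c$, and call the result $p_h$. On the segment from $p_h$ to $p_{h+1}$, all used actions have total reward zero and all others have nonpositive reward. Hence the segment lies in $\mathcal E$. So does the segment from $p_0$ to $p_1$, since the points of $\mathcal E$ with a given support form a convex set.

It follows that the points of $\mathcal E$ with full support form a nonempty convex subset of $\mathcal E_0$. This subset is open in $\mathcal E$, so it contains a regular point $(\bar x,\bar u)$. The point $(\bar x,-\bar u)$ is regular for $-A$, and by the same argument it lies in the principal component for $-A$.

Replacing $(A,u)$ by $(-A,-u)$ reverses time in (1). Applying (F1) in both time directions shows that, in either game, all states near $\bar x$ can be steered exactly to $\bar x$. By Theorem 1, the same holds for all interior states. Reversing the trajectories for $-A$, we can steer $\bar x$ to every interior state in the game $A$. This proves global controllability.

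Finally, by (G3), the local stable manifold of any NE is transverse to the face containing that NE. It therefore contains interior states. We steer to one of them and switch off the input.

*Claim 2.* Here $k\ge2$. Project $a_1,\dots,a_n$ onto $\mathbf 1^\perp\subset\mathbb R^k$. The projections are independent, symmetric, and almost surely in general position. By (10), they lie in an open half-space except with probability
$$\Pr[\operatorname{Bin}(n-1,\tfrac12)\le m]\le e^{-(n-1-2m)^2/(2n)}.\tag{11}$$
Thus there is $b\in\mathbb R^k$ with $\mathbf 1^\top b=0$ and $\kappa:=\min_jb^\top a_j>0$. Along every interior trajectory, whatever the input,
$$\frac{d}{dt}\sum_{i\le k}b_i\log x_i=\sum_{j=1}^n(b^\top a_j)\,x_j\ge\kappa.$$
States with a smaller value of this function cannot be reached. The function is at most $\|b\|_1\log(1/\min_ix_i)$, which gives the exponential decay. ∎

**Remark 2.** A linear number of controlled actions is needed even if the planner chooses them after seeing $A$. Summing the left side of (11) over all sets of at most $n/10$ actions gives at most $2^{1-n}\big(\sum_{i\le n/10}\binom ni\big)^2\le2^{1-0.06n}$. With high probability, none of these sets gives global controllability.

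## V. Conclusion

A single gain remains effective beyond two-action games. In almost every game, it can lead the population along a path of incentivized equilibria to a NE and then be withdrawn. For generic matrix games, exact observation of the subsidized action is all the information required. Free choice of the state is much harder: in the random games considered here, it requires control of half of the actions.

Three questions remain. First, Theorem 1 gives only a sufficient condition for selecting an equilibrium, since trajectories far from $\mathcal E$ may reach other components. Second, our construction has no efficiency guarantee. Lemke–Howson paths can be exponentially long [24], and the precision required in Theorem 3 may be very high. Third, it is open whether a single gain suffices for networks of populations or for other revision protocols.
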